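\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\opt}{opt}

\title{Polylogarithmically Many Rollouts Suffice for\\ Convex Optimization with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization of $T$ convex costs, each depending on the last $h$ decisions in $\R^d$, when the costs can be learned only by running sequences of decisions on a simulator. We show that for fixed $d$ and $h$, convexity alone gives linear convergence at a rate that is almost independent of the horizon. With $n=d(h-1)$, a deterministic algorithm finds an $\varepsilon$-optimal sequence from $(\log T)^{O(n^2)}\log(T/\varepsilon)$ rollouts, for arbitrary bounded convex costs. No smoothness, strong convexity or Lipschitz constant is needed, and simulator error enters only through its sum, with an absolute constant. Earlier guarantees for such costs are polynomial in $T$, even with subgradients. With stagewise queries, the result covers all convex multistage problems of fixed state dimension. Online, one rollout per step attains the order of dynamic regret that is optimal for fully revealed predictions, once the prediction window is long enough. The proof is an induction on the rank of the pairing between the optimal states and costates of all cost functions consistent with the observations. The bounds count queries, not running time.
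\end{abstract}

\section{Introduction}
In Online Convex Optimization (OCO) with memory, the cost paid at each step depends on several recent decisions \cite{anava}. A decision therefore has consequences after it is made, and predictions of the next $W$ costs can greatly reduce the dynamic regret \cite{chen,li}. Most work assumes that these predictions are explicit functions or gradients. Wang, Liu, Chi, Wang, Su and Ye \cite{wang} introduced a weaker model, in which the decision maker runs a sequence of decisions on an inexact simulator and sees only the resulting stage costs. We call this a \emph{rollout}. For smooth and strongly convex costs, they state a linear convergence rate that depends on the condition number but not on the horizon $T$, and they leave nonsmooth costs to future work.\footnote{We use the model of \cite{wang} but none of its results.}

Without smoothness and strong convexity, the usual reason to expect a horizon-free rate disappears. A small change in one cost can move the optimal decisions arbitrarily far away in time. The region in which a cost must be learned may then depend on all the other costs, and it is plausible that these regions have to be found one after another. To our knowledge, every existing method that reaches total error $\varepsilon$ for general convex costs with memory has a guarantee that is at least polynomial in $T$. We show that this dependence is unnecessary in every fixed dimension. The contributions are as follows.

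$\bullet$ {\bf Linear Convergence from Convexity Alone.} For costs with values in $[0,1]$, our algorithm halves its error bound every $(\log T)^{O(n^2)}$ rollouts, where $n=d(h-1)$, until it reaches a constant multiple of the total simulator error (Theorem~\ref{thm:main} and Corollary~\ref{cor:rollouts}). Average error $\varepsilon$ per step takes $(\log(h/\varepsilon))^{O(n^2)}$ rollouts, however large $T$ is.

$\bullet$ {\bf A Covering Theorem for Low-Rank Kernels on a Path.} The main tool, Theorem~\ref{thm:cover}, does not involve convexity. It produces a short list of regions for every stage such that learning each cost coarsely on its regions halves the uncertainty about the whole problem. This is what allows all stages to be learned at once.

$\bullet$ {\bf Dynamic Regret with One Rollout per Step.} For fixed $d$ and $h$, bandit feedback adds only $T\exp(-W/\mathrm{polylog}\,W)$ to the regret bound of a planner that knows the predicted costs exactly (Theorem~\ref{thm:online}). For large $W$ the resulting bound $O(Th/W)$ needs only $\mathrm{polylog}\,W$ rollouts per window, and its order cannot be improved even with full information.

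{\bf More Related Work.} The closest earlier result is due to Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong}, who minimize a sum of $T$ convex Lipschitz functions of $O(n)$ variables each with $O(nT\log(nT/\varepsilon))$ subgradient queries to single summands. They allow any pattern of shared variables, but choose the queries one after another, so a direct simulation spends one rollout on each. Cutting-plane methods need about $nT$ iterations per halving, and interior-point methods about $\sqrt{nT}$; see \cite[Section~1.2]{dong}. The difficulty of reducing iteration counts even at constant treewidth is discussed in \cite{dly}. For dual dynamic programming, the bound of \cite{lan} is $(T/\varepsilon)^{O(n)}$ passes, and the dimension-free bound of \cite{barros} is doubly exponential in $T$. Common sampling-based planners need exponentially many rollouts in $T$ \cite{beaudin}. For convex functions with no structure, polynomial lower bounds in the number of variables are known for parallel rounds \cite{bubeck} and for function values \cite{kerger}.

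Several ingredients below are classical. We keep all hypotheses consistent with the data, as in version-space learning \cite{mitchell}. The monotonicity of the state--costate pairing comes from convex optimal control \cite{rock2}. Rank is reduced by Wedderburn's formula \cite{wedderburn}, and the induction on rank along a path was suggested by Simon's factorization forests \cite{simon}. Lemma~\ref{lem:cut} is a brute-force form of localization by function values \cite{ny,protasov}, and the online algorithm is a committed-horizon scheme in the spirit of \cite{chen}.

{\bf Notation and terminology.} We write $[T]=\{1,\dots,T\}$, $x_{a:b}=(x_a,\dots,x_b)$, $u^+=\max\{u,0\}$, $u^-=(-u)^+$ and $L=\lceil\log_2 2T\rceil$. For a sequence $(F_t)$, let $\partial F_t=F_t-F_{t-1}$. Constants hidden in $O(\cdot)$ are absolute.

\section{Problem Formulation}\label{sec:problem}
Let $\X\subset\R^d$ be nonempty, compact and convex, and let $h\ge2$. Decisions $x_1,\dots,x_T\in\X$ incur the cost
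\[
C_T(x)=\sum_{t=1}^Tf_t(x_{t-h+1:t}),
\]
where the decisions with index $t\le0$ are given. A rollout submits a sequence of decisions and returns the simulated stage costs $l_t(x_{t-h+1:t})$ along it.

\begin{assumption}\label{ass}
Each $f_t$ is convex and lower semicontinuous, with values in $[0,1]$. The simulator satisfies $|l_t-f_t|\le\varphi_t$ for known numbers $\varphi_t\ge0$. We put $\Phi=\sum_t\varphi_t$.
\end{assumption}

In the \emph{planning problem}, rollouts span the whole horizon and the goal is to minimize $C_T$. In the \emph{online problem} of \cite{wang}, a rollout made at time $t$ continues the decisions already played and spans the steps $t,\dots,t+W-1$. The decision $x_t$ is then played. As in that paper's algorithm, rollouts are available from time $2-W$ on, and $f_t=0$ for $t\notin[T]$. The dynamic regret is $R=C_T(x)-\min C_T$.

We solve both problems through a more general one. A \emph{chain problem} has known compact convex sets $Z_1,\dots,Z_T\subset\R^n\times\R^n$ and costs $f_t:Z_t\to[0,1]$ satisfying Assumption~\ref{ass}. A \emph{trajectory} is a sequence $s_0,\dots,s_T$ with $z_t=(s_{t-1},s_t)\in Z_t$ for all $t$, and the goal is to minimize
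\begin{equation}\label{eq:chain}
\sum_{t=1}^Tf_t(s_{t-1},s_t)
\end{equation}
over trajectories. We assume that a trajectory exists. After shrinking the sets $Z_t$, every point of $Z_t$ lies on a trajectory. In one \emph{round}, an algorithm evaluates each $l_t$ at one point of $Z_t$, with all $T$ points chosen before any answer is seen.

The planning problem is a chain problem with $s_t=x_{t-h+2:t}$ and $n=d(h-1)$. Costs whose indices agree modulo $h$ have disjoint arguments, so $h$ rollouts simulate one round.

\section{Algorithm Design}\label{sec:design}
Algorithm~\ref{alg} works with all explanations of its observations. A \emph{model} $A$ consists of convex lower semicontinuous costs $f_t^A:Z_t\to[0,1]$, a trajectory $s^A$, and costates $y^A_0,\dots,y^A_T\in\R^n$ with $y_0^A=y_T^A=0$, such that $\zeta_t^A=(-y^A_{t-1},y^A_t)$ is a subgradient of $f_t^A$ at $z_t^A=(s^A_{t-1},s^A_t)$. That is,
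\[
D_t^A(z):=f_t^A(z)-f_t^A(z_t^A)-\ip{\zeta_t^A}{z-z_t^A}\ge0\qquad\text{for all }z\in Z_t.
\]
The sum $\sum_t\ip{\zeta^A_t}{z_t}$ telescopes to zero on every trajectory. Hence $s^A$ is optimal for the costs $f^A$, and we call its value $\opt(A)$. A model \emph{survives} as long as $|f_t^A-l_t|\le\varphi_t$ at all queried points.

The disagreement between two models at stage $t$ is measured by
\[
M_t(A,B)=f_t^A(z_t^A)-f_t^B(z_t^B)-\ip{\zeta_t^B}{z_t^A-z_t^B}.
\]
Direct expansion gives
\begin{gather}
\sum_tM_t(A,B)=\opt(A)-\opt(B),\label{eq:sum}\\
\ip{\zeta_t^B-\zeta_t^{B'}}{z_t^A-z_t^{A'}}=M_t(A,B')+M_t(A',B)-M_t(A,B)-M_t(A',B').\label{eq:four}
\end{gather}
If $A$ and $B$ had the same costs, $M_t(A,B)$ would be nonnegative. The purpose of the queries is to make it almost nonnegative for all surviving pairs. By \eqref{eq:sum}, all surviving models then have almost the same optimal value. The choice of queries is organized by the following game.

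\begin{definition}\label{def:system}
Let $J=[a,b]$ be an interval of integers with $0\le b-a\le T$. Its \emph{points} are $a,\dots,b$. Its \emph{stages} are $a+1,\dots,b$, where stage $t$ joins the points $t-1$ and $t$. A \emph{rank-$r$ system} on $J$ has a set of rows $A$, a set of columns $B$, a kernel $F_t(A,B)=\ip{u_t(A)}{v_t(B)}$ with $u_t(A),v_t(B)\in\R^r$ for each point, and \emph{budgets} $e_t(A),e_t(B)\ge0$ for each stage. An adversary may discard rows and columns at any time, and the player sees which ones survive. The system has \emph{size} $E>0$ if all survivors satisfy $|F_t|\le E$ at every point and $e_J\le E/100$, where $e_J$ is the sum of $e_t$ over the stages of $J$.
\end{definition}

\begin{definition}\label{def:test}
Fix a precision $\delta\in(0,1]$. A \emph{box} at stage $t$ is a pair $(P,\omega)$, where $P$ is a product of a set of rows and a set of columns, $\omega>0$, and $|\partial F_t|\le\omega$ on $P$. When the player \emph{tests} the box, the adversary must discard rows and columns so that all surviving pairs in $P$ satisfy
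\begin{equation}\label{eq:test}
\partial F_t(A,B)\le e_t(A)+e_t(B)+\delta\omega.
\end{equation}
A \emph{sweep} tests at most one box at each stage. A \emph{cover} of a set of stages, with \emph{width} $\Gamma$ and \emph{cost} $\Omega$, is a list of at most $\Gamma$ boxes for each of these stages, such that for every surviving pair one can choose from each list a box $(P_t,\omega_t)$ containing the pair, with $\sum_t\omega_t\le\Omega$.
\end{definition}

A cover remains a cover when more rows and columns are discarded. Procedures on disjoint sets of stages can therefore run simultaneously.

The algorithm proceeds in phases. A phase starts with a number $\Delta$ and with the set $\M$ of surviving models. It picks any $O\in\M$ and forms the rank-$n$ system on $[0,T]$ whose rows and columns are two copies of $\M$, with
\begin{equation}\label{eq:system}
F_t(A,B)=\ip{s_t^A-s_t^O}{y_t^B-y_t^O},\qquad e_t(A)=|M_t(A,O)|,\qquad e_t(B)=|M_t(O,B)|+\eta_t,
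\end{equation}
where $\eta_t=\Delta/(24T)+4\varphi_t$. Since $M_t(O,O)=0$, identity \eqref{eq:four} gives
\begin{equation}\label{eq:increment}
\partial F_t(A,B)=\ip{\zeta_t^B-\zeta_t^O}{z_t^A-z_t^O}=M_t(A,O)+M_t(O,B)-M_t(A,B).
\end{equation}

\begin{algorithm2e}[h]
\caption{Chain Minimization from Function Values}\label{alg}
\KwIn{sets $Z_t$, error bounds $\varphi_t$, number of phases $j$.}
Set $\Delta=2T$, $S_t=Z_t$ for all $t$, and $\delta=\lambda^{-2n}/2400$ with $\lambda$ from Theorem~\ref{thm:cover}.\\
\While{fewer than $j$ phases have been run and $\Delta\ge96\Phi$}{
Form the system \eqref{eq:system}.\\
Find a cover by Theorem~\ref{thm:cover}, carrying out each test by Lemma~\ref{lem:test}.\\
Test every box of the cover, again by Lemma~\ref{lem:test}.\\
Update the sets $S_t$ by Lemma~\ref{lem:local}, and halve $\Delta$.
}
\KwOut{a trajectory minimizing $\sum_t\bar f_t$, where $\bar f_t=\sup\{f_t^A:A\text{ survives}\}$.}
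\end{algorithm2e}

{\bf The Role of Rank.} One box per stage is already a cover, but its cost is of order $T\Delta$. Using it would require $\delta\approx1/T$ and polynomially many queries. To do better, we use the fact that testing a cover makes $F_t(A,B)$ almost nonincreasing in $t$. A large positive entry then stays large to its left, and a large negative entry stays large to its right. A stretch on which the kernel is nowhere small thus has two entries that serve as pivots along its whole length, and eliminating them lowers the rank. Where the kernel is small, we pass to a finer scale. The rank can drop only $n$ times.

{\bf The Online Algorithm.} Let $W\ge3$ and $w=\lfloor W/3\rfloor$. For each $a=0,w,2w,\dots$ below $T$, run Algorithm~\ref{alg} with $j$ phases on the steps $a+1,\dots,\min\{a+2w,T\}$, and play the first $w$ decisions of its output. The rollouts are made during the times $a-w+1,\dots,a$, at most one per step. By then the decisions up to $x_a$ have been fixed by earlier plans, and the queried steps lie in the prediction window.

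{\bf Time Complexity.} Algorithm~\ref{alg} is a deterministic query strategy. It manipulates infinite sets of models, and we claim no bound on the computation between queries.

\section{Regret Analysis}\label{sec:analysis}
For the set $\M$ of models surviving at the start of a phase, define the seminorm
\[
\|v\|_t=\sup_{B,B'\in\M}|\ip{\zeta_t^B-\zeta_t^{B'}}{v}|
\]
on the linear span of $Z_t-Z_t$. Volumes at stage $t$ are taken in the affine hull of $Z_t$, with counting measure if $Z_t$ is a point.

\begin{definition}\label{def:inv}
The \emph{invariant holds at level $\Delta$} if the following are true.
\begin{itemize}
\item[(I1)] $\sum_t|M_t(A,B)|\le\Delta$ for all $A,B\in\M$.
\item[(I2)] Each $S_t\subseteq Z_t$ is compact and convex with positive volume. For every $A\in\M$ it contains $z_t^A$, and the set
$G_t^A=\{z\in S_t: D_t^A(z)\le16\Delta,\ \|z-z_t^A\|_t\le16\Delta\}$
has volume at least $\vol(S_t)/4$.
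\end{itemize}
\end{definition}

Condition (I1) controls the error. Condition (I2) is a warm start, which keeps the number of queries in a phase independent of $\Delta$. The next three lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:init}
Any convex lower semicontinuous costs with values in $[0,1]$, together with any of their optimal trajectories, belong to some model. Before any query, the invariant holds at level $2T$ with $S_t=Z_t$.
\end{lemma}

\begin{lemma}\label{lem:test}
Suppose the invariant holds at level $\Delta$, and let $(P,\omega)$ be a box of the system \eqref{eq:system} at stage $t$. With $L(2n/\delta)^{O(n)}$ evaluations of $l_t$, one can ensure that
\begin{equation}\label{eq:realtest}
M_t(A,B)\ge-\delta\omega-\eta_t
\end{equation}
for all surviving pairs in $P$. By \eqref{eq:increment}, this implies \eqref{eq:test}.
\end{lemma}

\begin{lemma}\label{lem:local}
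Suppose the invariant held at level $\Delta\ge96\Phi$ at the start of the phase, and the current survivors satisfy (I1) with $\Delta/2$. Then $(2n)^{O(n)}$ rounds establish the invariant at level $\Delta/2$.
\end{lemma}

{\bf Construction of Covers.} The following theorem is the core of the analysis. It and the remaining results are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:cover}
There is an absolute constant $c\ge1$ such that the following holds with $\lambda=cL$. For every rank-$r$ system of size $E$ and every precision $\delta\le\lambda^{-2r}$, the player can find, within $\lambda^{5r}$ sweeps and against any adversary, a cover of all stages with width $\lambda^{4r}$ and cost $\lambda^{2r}E$.
\end{theorem}

{\bf Convergence of the Planner.} Combining the theorem with the three lemmas gives the main result.

\begin{theorem}\label{thm:main}
Let $\Lambda(n,T)=\lceil\log_24T\rceil^{c_0n^2}$, where $c_0$ is a sufficiently large absolute integer. On any chain problem satisfying Assumption~\ref{ass}, Algorithm~\ref{alg} uses at most $j\Lambda(n,T)$ rounds and returns a trajectory whose cost exceeds the minimum of \eqref{eq:chain} by at most
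\[
2T\cdot2^{-j}+96\Phi.
\]
\end{theorem}

\begin{corollary}\label{cor:rollouts}
Consider the planning problem under Assumption~\ref{ass}, with $n=d(h-1)$ and $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] $h\Lambda(n,T)\lceil\log_2(2T/\varepsilon)\rceil$ rollouts suffice to find $x$ with $C_T(x)-\min C_T\le\varepsilon+96\Phi$.
\item[(b)] For every $T$, $(\log_2(4h/\varepsilon))^{O(n^2)}$ rollouts suffice to find $x$ with $C_T(x)-\min C_T\le\varepsilon T+96\Phi$.
\end{itemize}
\end{corollary}

The factor $\log(1/\varepsilon)$ in part (a) is necessary already for one convex function of one variable \cite{ny}. The term $\Phi$ is necessary up to its constant. Indeed, for $\X=[0,1]$ and $\varphi_t\le1/2$, the constant simulator $l_t=\varphi_t$ is consistent with both $f_t=2\varphi_tx_t$ and $f_t=2\varphi_t(1-x_t)$, and the errors of any sequence on these two instances add up to $2\Phi$.

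\begin{remark}
The sets $Z_t$ in Theorem~\ref{thm:main} may encode known linear dynamics and convex constraints. The theorem also applies to any sum of $T$ bounded convex functions over a box whose variable interaction graph has pathwidth $p$. Assign to each summand a bag of a path decomposition that contains its variables, order the summands by their bags, let $s_t$ hold the variables of the $t$-th bag, and let $Z_t$ equate shared variables. Then $n=p+1$.
\end{remark}

{\bf Overall Bound on the Dynamic Regret.} Some regret is caused by the finite window alone. Let $V_{a,b}(s)$ be the least cost of the steps $a+1,\dots,b$ given $x_{a-h+2:a}=s$, and define the \emph{lookahead error}
\[
\rho(w)=\max_{a\ge0}\ \sup_{s,s'\in\X^{h-1}}\big[(V_{a,\infty}-V_{a,a+w})(s)-(V_{a,\infty}-V_{a,a+w})(s')\big].
\]
It measures how much the costs more than $w$ steps ahead can change the relative value of two states.

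\begin{theorem}\label{thm:online}
Suppose Assumption~\ref{ass} holds, $w=\lfloor W/3\rfloor\ge1$ and $jh\Lambda(n,2w)\le w$. The online algorithm makes at most $jh\Lambda(n,2w)$ rollouts per block of $w$ steps, at most one per step, and satisfies
\begin{equation}\label{eq:regret}
R\le\frac Tw\,\rho(w)+4T\cdot2^{-j}+192\Phi,\qquad\text{where always }\rho(w)\le2(h-1).
\end{equation}
Conversely, let $\X=[0,1]$. For every randomized algorithm, even one that knows $f_t,\dots,f_{t+W-1}$ completely at time $t$, some instance satisfying Assumption~\ref{ass} has $\mathbb E[R]\ge\frac{h-1}2\lfloor T/(W+2h)\rfloor$.
\end{theorem}

The first term of \eqref{eq:regret} is the bound that the same proof gives for exact planning. With the largest admissible $j$, the second term is $T\exp(-W/\mathrm{polylog}\,W)$ for fixed $n$ and large $W$. The choice $j=\lceil\log_2w\rceil$ is admissible once $W$ is large in terms of $n$, and it already gives $R=O(Th/W+\Phi)$. With an exact simulator and $T\ge W+2h$, this matches the lower bound for full information.

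\section{Conclusion}
In fixed dimension, convex costs with memory can be minimized from rollouts at a linear rate that depends only polylogarithmically on the horizon and on no condition number. Bandit predictions are then as useful as full predictions for the worst-case order of the dynamic regret. The result is about information: the exponent $O(n^2)$ is large, and the algorithm is not practical as it stands. We have not determined the best exponent, whether the same number of rounds is possible in polynomial time, or whether paths can be replaced by trees.

\appendix
\section{Proofs of Preliminary Results}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:init}}
The trajectories form a compact convex set whose $t$-th projection is $Z_t$. A relative interior point of this set projects into the relative interior of every $Z_t$ \cite[Theorem~6.6]{rock}. Extend each cost by $+\infty$ outside $Z_t$. The sum and chain rules for subdifferentials then hold with equality \cite[Theorems~23.8 and~23.9]{rock}. At an optimal trajectory they give subgradients $(\alpha_t,\beta_t)$ of the costs with $\alpha_1=0$, $\beta_t+\alpha_{t+1}=0$ for $t<T$, and $\beta_T=0$. Setting $y_0=0$ and $y_t=\beta_t$ yields a model. In particular, the true costs belong to a model that always survives.

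For any model $B$ and any trajectory, $\sum_tD_t^B(z_t)=\sum_tf_t^B(z_t)-\opt(B)\le T$. Since
\[
M_t(A,B)=f_t^A(z_t^A)-f_t^B(z_t^A)+D_t^B(z_t^A),
\]
we get $\sum_t|M_t(A,B)|\le2T$. Every point of $Z_t$ lies on a trajectory, so $0\le D_t^B\le T$ on $Z_t$. Consequently $|\ip{\zeta_t^B}{z-z'}|\le T+1$ and $\|z-z'\|_t\le2T+2$ for $z,z'\in Z_t$. The seminorms are therefore finite, and $G_t^A=Z_t$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:test}}
We drop the index $t$ and let $k\le2n$ be the dimension of $Z$. Put $g^A(z)=f^A(z)-\ip{\zeta^O}{z}$, so that
\begin{equation}\label{eq:tilt}
g^A(z)=g^A(z^A)+D^A(z)+\ip{\zeta^A-\zeta^O}{z-z^A}.
\end{equation}
For $A\in\M$ and $\theta\in(0,1]$, let $G^A(\theta)=(1-\theta)z^A+\theta G^A$. By (I2) and convexity, $z^A\in G^A(\theta)\subseteq S$, and
\begin{equation}\label{eq:shrink}
\begin{gathered}
\vol(G^A(\theta))\ge\theta^k\vol(S)/4,\\
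\|z-z^A\|\le16\theta\Delta\quad\text{and}\quad g^A(z)\le g^A(z^A)+32\theta\Delta\qquad\text{for }z\in G^A(\theta).
\end{gathered}
\end{equation}
This holds for every choice of $O\in\M$.

We may assume that $P$ is nonempty. Let $|v|_P=\sup_B|\ip{\zeta^B-\zeta^O}{v}|$, where $B$ ranges over the columns of $P$. This seminorm is at most $\|v\|$. By \eqref{eq:increment}, every row $A$ of $P$ has $|z^A-z^O|_P\le\omega$. The standard volume bound gives at most $(5/\delta)^k$ centers among these points $z^A$ such that each of the points is within $\delta\omega/2$ of a center.

Set $\epsilon=\Delta/(72T)$ and $\theta=\epsilon/(16\Delta)$, and let $m$ be the least integer with $2^{-m}<\theta^k/4$. Then $m=O(nL)$. For each center $z_0$, start from
\[
U=\{z\in S:|z-z_0|_P\le\delta\omega/2+\epsilon\}.
\]
If $|z^A-z_0|_P\le\delta\omega/2$, then $G^A(\theta)\subseteq U$, so $U$ has positive volume. Apply Lemma~\ref{lem:cut} to the observations $l(z)-\ip{\zeta^O}{z}$, first on $U$ and then on each set that it returns. Stop after $m$ applications or when the volume is zero. Let $\tau$ be the least threshold returned, observed at the point $z'\in U$. The total number of evaluations is as claimed.

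Let $(A,B)\in P$ survive, and take a center $z_0$ within $\delta\omega/2$ of $z^A$. The final set has smaller volume than $G^A(\theta)$, so some $z\in G^A(\theta)$ was removed. Lemma~\ref{lem:cut} gives $g^A(z)\ge\tau-3\varphi$, and \eqref{eq:shrink} gives $g^A(z^A)\ge\tau-3\varphi-2\epsilon$. Since $B$ survives, $g^B(z')\le\tau+\varphi$. Therefore
\begin{align*}
M(A,B)&=g^A(z^A)-g^B(z')+D^B(z')+\ip{\zeta^B-\zeta^O}{z'-z^A}\\
&\ge-4\varphi-2\epsilon-(\delta\omega+\epsilon)=-\delta\omega-\eta.\tag*{$\blacksquare$}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:local}}
We treat all stages in parallel and again drop the index $t$. Let $\Delta'=\Delta/2$, let $\M'$ be the set of current survivors, and let $\|\cdot\|'\le\|\cdot\|$ be its seminorm. Choose a new $O\in\M'$, define $g^A$ as above, and put $\tau_0=g^O(z^O)$. For $A\in\M'$, (I1) and \eqref{eq:four} give
\[
|g^A(z^A)-\tau_0|=|M(A,O)|\le\Delta',\qquad\|z^A-z^O\|'\le4\Delta'.
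\]
Let $U=\{z\in S:\|z-z^O\|'\le5\Delta'\}$. By \eqref{eq:shrink}, the set $G^A(1/32)$ lies in $U$, and $g^A\le\tau_0+3\Delta'$ on it.

Apply Lemma~\ref{lem:cut} on $U$ to the observations $l(z)-\ip{\zeta^O}{z}$. If the threshold satisfies $\tau>\tau_0+4\Delta'$, replace $U$ by the returned set and repeat. Since $3\varphi\le\Delta'$, each replacement retains $G^A(1/32)$ for every surviving $A$. The true model survives, so \eqref{eq:shrink} allows at most $5k+2$ replacements.

When $\tau\le\tau_0+4\Delta'$, take the current $U$ as the new set $S$. For every surviving $A$, it contains $z^A$, and all its points satisfy $\|z-z^A\|'\le9\Delta'$. On at least a quarter of its volume, $g^A\le\tau+\varphi\le\tau_0+5\Delta'$. There, \eqref{eq:tilt} gives $D^A\le6\Delta'+9\Delta'\le16\Delta'$. The new queries only shrink the set of survivors and the seminorm, so the invariant holds at level $\Delta'$. \hfill$\blacksquare$

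\section{Proofs of Main Results}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:cover}}
We use induction on $r$. For $r=0$ the kernels vanish, and one box with $\omega=E/T$ at each stage is a cover. Let $r\ge1$, and write
\[
Q=\lambda^{5(r-1)},\qquad\Gamma=\lambda^{4(r-1)},\qquad K=\lambda^{2(r-1)}
\]
for the number of sweeps, the width and the cost factor in rank $r-1$. Constants in $O(\cdot)$ do not depend on $c$. The induction hypothesis is used only through the next lemma, which is proved in Appendix~\ref{app:trim}.

\begin{lemma}[Trimming]\label{lem:trim}
Consider a rank-$r$ system of size $E$ on $J$. Call a point $t$ \emph{low} if $|F_t|\le E/16$ for all surviving pairs. In $O(L^2Q)$ sweeps one can find a possibly empty interval $J^\circ\subseteq J$ with the following properties.
\begin{itemize}
\item[(i)] Its endpoints are low, and it contains every point that was low at the start.
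\item[(ii)] All surviving pairs satisfy $|F_t|\le E/8$ at every point of $J^\circ$.
\item[(iii)] The stages of $J$ that are not stages of $J^\circ$ have a cover of width $O(L\Gamma)$ and cost $O(KE)$.
\end{itemize}
\end{lemma}

{\it Step 1: Classes.} Bisect the given interval repeatedly, as evenly as possible, down to single stages. This gives a binary tree of depth at most $L$, in which sibling intervals share one point. The \emph{levels} are the numbers $2^{-i}E$ for $0\le i\le L$. For a node $J$ and a level $E'$, the \emph{class} $\CC(J,E')$ consists of the rows and columns with $e_J\le E'/100$.

We give each class a \emph{core}, a possibly empty subinterval of $J$ on which the surviving pairs of the class satisfy $|F_t|\le E'$. On its core, the class is a system of size $E'$. The core of the root at level $E$ is the whole interval. The classes are processed by increasing depth and, within a depth, by decreasing level.

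{\it Step 2: Operations on a class.} Each class $\CC(J,E')$ other than the first will have received at most two intervals, on which its surviving pairs satisfy $|F_t|\le E'/4$. It performs the following operations. Trimming an empty interval returns the empty interval.

\emph{(a) Merging.} The core is the smallest interval containing the received intervals. Trim the class on it with the sizes $4E,2E,\dots,4E'$ in turn. For each such size $E''$, both endpoints are low because $E'/4\le E''/16$. By (i) the whole interval is returned, and by (ii) we get $|F_t|\le E''/8$ on it, which justifies the next size. At the end $|F_t|\le E'/2$, as required of a core. The first class skips this operation.

\emph{(b) Lowering.} If $E'$ is not the least level, trim the class on its core with size $E'$, and send the resulting interval to $\CC(J,E'/2)$. That class is contained in the present one, so it satisfies $|F_t|\le E'/8=(E'/2)/4$ on the interval.

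\emph{(c) Descending.} Let $J'$ be a child of $J$. The class $\CC(J',E')$ can be much larger than $\CC(J,E')$, so we bring it in gradually. For $\theta\in(0,1]$, define a system $\Sigma_\theta$. Its rows and columns are those of $\CC(J,E')$, with weight $1$, and separate copies of those of $\CC(J',E')$, with weight $\theta$. Its kernel is $\theta_A\theta_BF_t(A,B)$, where $\theta_A$ and $\theta_B$ are the weights. Budgets are unchanged, and a copy survives as long as its original does. This is a rank-$r$ system.

A box $(P,\omega)$ of $\Sigma_\theta$ splits by weights into four boxes of the original system, with parameters $\omega/(\theta_A\theta_B)$. Test these four and multiply \eqref{eq:test} by $\theta_A\theta_B\le1$. This gives \eqref{eq:test} for $\Sigma_\theta$, so four sweeps simulate one sweep of $\Sigma_\theta$.

Let $I$ be the intersection of the core with $J'$, and start with $\theta=E'/E$. Then $\Sigma_\theta$ has size $E'$ on $I$: entries with two rows or columns from $\CC(J,E')$ are bounded by the core property, and all other entries by $\theta E$. Trim $\Sigma_\theta$, replace $I$ by $I^\circ$, and double $\theta$. Doubling multiplies each entry by at most $4$, so by (ii) the new system again has size $E'$ on $I$. Stop after the trimming with $\theta=1$, and send $I$ to $\CC(J',E')$, which satisfies $|F_t|\le E'/8$ there. This takes at most $L+1$ trimmings.

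{\it Step 3: The cover.} List all boxes of the covers that (iii) provides in operations (b) and (c). In (c), restrict them to the rows and columns that came from $\CC(J,E')$. In addition, for every leaf class $\CC([t-1,t],E')$ whose core is $[t-1,t]$, list the box formed by its survivors with $\omega=2E'$.

Nodes of equal depth work simultaneously. There are $O(L^2)$ pairs of a depth and a level, with $O(L)$ trimmings for each. The number of sweeps is therefore $O(L^5Q)$, and the width is $O(L^4\Gamma)$.

{\it Step 4: The cost.} Fix a surviving pair $(A,B)$. For each node $J$, let $E_J$ be the least level at which $\CC(J,E_J)$ contains both $A$ and $B$. Then $E_{J'}\le E_J$ for each child $J'$ of $J$, and
\[
E_J\le200\big(e_J(A)+e_J(B)\big)+E/T.
\]
Summing over the nodes of one depth gives at most $4E+E$. Hence $\sum_JE_J=O(LE)$.

For a stage $t$, follow the branch of the tree leading to $[t-1,t]$. Start with the root class at level $E$. At each node $J$, lower the level to $E_J$, and then descend to the next node. Every class on this route contains the pair, and $t$ is a stage of the first core. In each operation, either $t$ is covered by (iii), or it is a stage of the interval that is sent on, and hence of the next core. If it remains to the end, the leaf box covers it with $\omega=2E_{[t-1,t]}$.

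Over all stages $t$, the routes use the following operations at a node $J$. They use lowerings from levels at most $E_{J^+}$, where $J^+$ is the parent of $J$, and $E_{J^+}$ means $E$ at the root. The costs of these covers form a geometric series with sum $O(KE_{J^+})$. They also use two descents from level $E_J$, which cost $O(LKE_J)$, or else one leaf box. The total cost is therefore
\[
O(LK)\Big(E+\sum_JE_J\Big)=O(L^2KE).
\]
For sufficiently large $c$, the number of sweeps, the width and the cost are at most $\lambda^5Q$, $\lambda^4\Gamma$ and $\lambda^2KE$. This completes the induction. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
The invariant holds initially by Lemma~\ref{lem:init}. Suppose it holds at a level $\Delta\ge96\Phi$, so that $\sum_t\eta_t\le\Delta/12$. We have $F_0=0$, and (I1) with \eqref{eq:increment} gives $|F_t|\le3\Delta$. Each row and column has total budget at most $2\Delta$. The system \eqref{eq:system} thus has size $200\Delta$, and Lemma~\ref{lem:test} implements its tests. Theorem~\ref{thm:cover} yields a cover of cost $200\lambda^{2n}\Delta$.

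After all boxes of this cover have been tested, \eqref{eq:realtest} shows that every surviving pair satisfies
\[
\sum_tM_t(A,B)^-\le200\,\delta\lambda^{2n}\Delta+\sum_t\eta_t\le\Delta/6.
\]
Applying this to $(B,A)$ and using \eqref{eq:sum}, we get $\sum_tM_t(A,B)=-\sum_tM_t(B,A)\le\Delta/6$. Hence
\[
\sum_t|M_t(A,B)|=\sum_tM_t(A,B)+2\sum_tM_t(A,B)^-\le\Delta/2,
\]
and Lemma~\ref{lem:local} restores the invariant at level $\Delta/2$. The tests of one sweep concern different stages and run in parallel. A phase therefore takes at most
\[
(\lambda^{5n}+\lambda^{4n})\,L\,(2n/\delta)^{O(n)}+(2n)^{O(n)}=(2L)^{O(n^2)}
\]
rounds, which is at most $\Lambda(n,T)$ for large $c_0$.

At termination, $\Delta\le\max\{2T\cdot2^{-j},96\Phi\}$. Each $\bar f_t$ is convex and lower semicontinuous, takes values in $[0,1]$, and is within $\varphi_t$ of all observations. By Lemma~\ref{lem:init}, these costs and the output trajectory belong to a surviving model $\bar A$. The true costs belong to a surviving model $A^\star$, so $f_t\le\bar f_t$. By \eqref{eq:sum} and (I1), the true cost of the output is at most $\opt(\bar A)\le\opt(A^\star)+\Delta$. \hfill$\blacksquare$

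\subsection{Proof of Corollary~\ref{cor:rollouts}}
Part (a) follows because $h$ rollouts simulate a round. For part (b), split $[T]$ into segments of $m=\lceil2h/\varepsilon\rceil$ steps, the last possibly shorter. In each segment except the first, replace the first $h-1$ costs by zero. This lowers the cost of any sequence by an amount between $0$ and $hT/m\le\varepsilon T/2$. The segments are now independent planning problems, and one rollout serves all of them. Run $\lceil\log_2(4/\varepsilon)\rceil$ phases on each. The errors add up to at most $\varepsilon T/2+96\Phi$, and the number of rollouts is at most $h\Lambda(n,m)\lceil\log_2(4/\varepsilon)\rceil$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:online}}
{\it Upper bound.} Consider the plan that starts from the state $s_a$ at time $a$. Let $\gamma_a$ be its optimization error and $c_a$ the cost of its first $w$ steps, which end in the state $s_{a+w}$. Let $c^\star$ and $s^\star$ be the corresponding cost and state for an optimal continuation from $s_a$ to the end of the horizon. Then
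\begin{align*}
c_a+V_{a+w,a+2w}(s_{a+w})&\le V_{a,a+2w}(s_a)+\gamma_a\le c^\star+V_{a+w,a+2w}(s^\star)+\gamma_a,\\
V_{a,\infty}(s_a)&=c^\star+V_{a+w,\infty}(s^\star).
\end{align*}
Subtracting gives $c_a+V_{a+w,\infty}(s_{a+w})-V_{a,\infty}(s_a)\le\gamma_a+\rho(w)$. For the last plan the term $\rho(w)$ is absent, because the value functions at time $a+w\ge T$ vanish. Summing over $a$ gives $R\le(T/w)\rho(w)+\sum_a\gamma_a$. Each step belongs to at most two plans, so Theorem~\ref{thm:main} gives $\sum_a\gamma_a\le4T\cdot2^{-j}+192\Phi$.

Finally, the initial state affects only $h-1$ costs, each with values in $[0,1]$. Every $V_{a,b}$ thus varies by at most $h-1$, and $\rho(w)\le2(h-1)$.

{\it Lower bound.} Let $g=h-1$ and $p=W+2h$. Split time into $\lfloor T/p\rfloor$ periods of length $p$, with zero costs on the remainder. For each period draw an independent uniform $\xi\in\{0,1\}$, number its steps $i=1,\dots,p$, and set
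\[
f_i=0\ \ (i\le g),\qquad f_i=|x_i-x_{i-g}|\ \ (g<i\le p-g),\qquad f_i=|\xi-x_{i-g}|\ \ (i>p-g).
\]
Playing $\xi$ throughout the period costs zero. By the triangle inequality along each residue class modulo $g$, any sequence pays at least $\sum_{i\le g}|\xi-x_i|$. The decisions $x_1,\dots,x_g$ are independent of $\xi$, because $g+W-1\le p-g$. The expected regret per period is therefore at least $g/2$, and some fixed choice of the bits attains the bound. \hfill$\blacksquare$

\section{Omitted Details for the Proof of Theorem~\ref{thm:cover}}\label{app:trim}
Throughout this appendix, Theorem~\ref{thm:cover} is assumed in rank $r-1$ with the bounds $Q,\Gamma,K$, and $\delta\le1/(\lambda^2K)$.

\subsection{Elimination of a Pivot}
\begin{lemma}\label{lem:pivot}
Consider a rank-$r$ system of size $E$ on $J$ in which $\sum_t|\partial F_t|\le3E$ for all pairs. Suppose that one pair $(p,q)$ satisfies $|F_t(p,q)|\ge E/32$ at every point of $J$. Then $O(LQ)$ sweeps yield a cover of the stages of $J$ with width $O(L\Gamma)$ and cost $O(KE)$.
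\end{lemma}
\begin{proof}
Define
\[
\tilde F_t(A,B)=F_t(A,B)-\frac{F_t(A,q)F_t(p,B)}{F_t(p,q)}
=\Big\langle u_t(A)-\frac{F_t(A,q)}{F_t(p,q)}u_t(p),\,v_t(B)\Big\rangle.
\]
The first vector is orthogonal to $v_t(q)\ne0$, so $\tilde F_t$ has rank at most $r-1$. Also $|\tilde F_t|\le33E$. The definition remains in force if $p$ or $q$ is later discarded. Put
\[
b_t(A)=32|\partial F_t(A,q)|,\qquad b_t(B)=32|\partial F_t(p,B)|+32^2|\partial F_t(p,q)|+E/T.
\]
Changing the three factors of the subtracted term one at a time gives
\begin{equation}\label{eq:pivot}
|\partial F_t(A,B)-\partial\tilde F_t(A,B)|\le b_t(A)+b_t(B).
\end{equation}
Each row and column has $\sum_tb_t\le2^{12}E$. With the budgets $\tilde e_t=e_t+5b_t$, the kernels $\tilde F_t$ form a rank-$(r-1)$ system of size $O(E)$.

Let $(P,\omega)$ be a box of the new system at stage $t$. For $\nu\in\{2^iE/T:0\le i\le L+12\}$, let $P_\nu$ consist of the pairs of $P$ with $b_t(A)\le\nu$ and $b_t(B)\le\nu$. By \eqref{eq:pivot}, $(P_\nu,\omega+2\nu)$ is a box of the original system. Call these $O(L)$ boxes the \emph{lifts} of $(P,\omega)$. Each pair of $P$ lies in a lift with $\nu\le2(b_t(A)+b_t(B))$. After all lifts have been tested, a surviving pair of $P$ therefore satisfies
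\[
\partial\tilde F_t(A,B)\le e_t(A)+e_t(B)+\delta(\omega+2\nu)+b_t(A)+b_t(B)\le\tilde e_t(A)+\tilde e_t(B)+\delta\omega.
\]
Thus $O(L)$ sweeps simulate one sweep of the new system. The induction hypothesis gives a cover of the new system with width $\Gamma$ and cost $O(KE)$. Replace each of its boxes by its lifts. This multiplies the width by $O(L)$ and increases the cost by at most $4\sum_t(b_t(A)+b_t(B))=O(E)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trim}}
Call the stages to the left of $J^\circ$, and those to its right, the two \emph{flanks}. If $J^\circ$ is empty, all stages form a single flank. Let $K_1E$ be the cost bound of Lemma~\ref{lem:pivot}, and put $K'=2K_1+4=O(K)$. We prove (i) and (ii) by recursive bisection, together with the claim that each flank has a cover of cost $K'E$ whose width is at most the bound of Lemma~\ref{lem:pivot}. These bounds do not grow during the recursion. Note that a low point stays low.

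If $J$ has at most one stage, let $J^\circ$ be its set of low points. A stage in a flank is covered by one box with $\omega=2E$.

Otherwise, split $J$ evenly into a left half $J_1$ and a right half $J_2$ sharing a point, and treat both simultaneously. Let $J_0$ run from the right endpoint of $J_1^\circ$ to the left endpoint of $J_2^\circ$. If $J_1^\circ$ is empty, start $J_0$ at the left end of $J$. If $J_2^\circ$ is empty, end it at the right end of $J$. The stages of $J_0$ form one flank of each half, so they have a cover of cost $2K'E$.

Test all boxes of this cover. For large $c$ we have $2\delta K'\le1/100$, so by \eqref{eq:test} every surviving pair satisfies
\[
\sum_{t\text{ a stage of }J_0}(\partial F_t)^+\le\frac E{50}+2\delta K'E\le\frac E{32}.
\]
Since $|F_t|\le E$, it follows that
\begin{equation}\label{eq:mono}
F_{t'}\le F_t+E/32\quad\text{for points }t\le t'\text{ of }J_0,\qquad\sum_{t\text{ a stage of }J_0}|\partial F_t|\le3E.
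\end{equation}
All choices in the rest of this step refer to the survivors at this moment.

Let $J^\circ$ be the smallest interval containing $J_1^\circ$, $J_2^\circ$ and the low points of $J_0$. Property (i) is immediate. A point $t$ of $J^\circ$ outside $J_1^\circ\cup J_2^\circ$ lies between two low points $t_1\le t_2$ of $J_0$. By \eqref{eq:mono}, $F_{t_2}-E/32\le F_t\le F_{t_1}+E/32$, which proves (ii).

Each flank of $J$ is either an outer flank of one half, which keeps its cover, or is contained in $J_0$. In the second case we build a new cover. A nonempty such flank consists of the stages of an interval $[a,b]\subseteq J_0$ with no low point, and at most one further stage. At every point of $[a,b]$, some surviving pair has $|F_t|>E/16$. Let $t^\star$ be the last point of $[a,b]$ at which some surviving pair has $F_t>E/16$, and put $t^\star=a-1$ if there is none.

If $t^\star\ge a$, then by \eqref{eq:mono} that pair has $F_t>E/32$ throughout $[a,t^\star]$. If $t^\star<b$, some surviving pair has $F_{t^\star+1}<-E/16$, and by \eqref{eq:mono} it has $F_t<-E/32$ throughout $[t^\star+1,b]$. Apply Lemma~\ref{lem:pivot} to the current survivors on these two intervals. Cover the at most two remaining stages by one box each, with $\omega=2E$. The total cost is at most $(2K_1+4)E=K'E$, as claimed.

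The recursion has depth at most $L$, and each depth takes $O(L\Gamma+LQ)=O(LQ)$ sweeps. \hfill$\blacksquare$

\section{Technical Lemma}
\begin{lemma}\label{lem:cut}
Let $S\subset\R^k$ be compact and convex with positive volume, and let $\varphi\ge0$. There is a set $\mathcal N\subseteq S$ of $(k+1)^{O(k)}$ points with the following property. Any observations $l:\mathcal N\to\R$ determine a threshold $\tau\in l(\mathcal N)$ and a possibly empty compact convex set $S'\subseteq S$ with $\vol(S')\le\vol(S)/2$, such that every convex $g:S\to\R$ with $|g-l|\le\varphi$ on $\mathcal N$ satisfies
\[
\{g<\tau-3\varphi\}\subseteq S'\qquad\text{and}\qquad\vol\{g\le\tau+\varphi\}\ge\vol(S)/4.
\]
\end{lemma}
\begin{proof}
For $k=0$, take $\mathcal N=S$ and $S'=\emptyset$. For $k\ge1$, John's theorem lets us assume $\mathbb B\subseteq S\subseteq k\mathbb B$, where $\mathbb B$ is the unit ball. Put $\epsilon=1/(8k)$. We use two standard facts about a nonempty compact convex set $H\subseteq S$; see \cite{schneider} for background.

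First, Steiner's formula and the monotonicity of intrinsic volumes give
\begin{equation}\label{eq:steiner}
\vol(H+\epsilon\mathbb B)-\vol(H)\le\vol(S+\epsilon\mathbb B)-\vol(S)\le\big((1+\epsilon)^k-1\big)\vol(S)\le\vol(S)/4.
\end{equation}
Second, the product of the inradius and the surface area of a convex body lies between its volume and $k$ times its volume. The surface area of $H$ is at most that of $S$, which is at most $k\vol(S)$. Hence $H$ contains a ball of radius $1/(4k)$ whenever $\vol(H)\ge\vol(S)/4$.

Let $\theta=1/(16k^2)$, and let $\mathcal N\subseteq S$ be a $\theta/(4k)$-net of $S$ with at most $(1+128k^4)^k$ points. By \eqref{eq:steiner}, its convex hull has volume at least $3\vol(S)/4$. Let $\tau$ be the least observed value for which $H=\mathrm{conv}\{z\in\mathcal N:l(z)\le\tau\}$ has volume at least $\vol(S)/4$. Since $g\le\tau+\varphi$ on $H$, the volume claim for $g$ follows.

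Let $H'=\mathrm{conv}\{z\in\mathcal N:l(z)<\tau\}$ and $S'=S\cap(H'+\epsilon\mathbb B)$. We have $\vol(H')<\vol(S)/4$, so \eqref{eq:steiner} gives $\vol(S')\le\vol(S)/2$. Suppose that $g(z)<\tau-3\varphi$, and let $U\subseteq H$ be a closed ball of radius $1/(4k)$. The ball $(1-\theta)z+\theta U\subseteq S$ contains a net point $z'$. By convexity,
\[
g(z')<(1-\theta)(\tau-3\varphi)+\theta(\tau+\varphi)\le\tau-\varphi.
\]
Thus $l(z')<\tau$ and $z'\in H'$. The distance from $z$ to $z'$ is at most $2k\theta=\epsilon$, so $z\in S'$.
\end{proof}

\end{document}
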